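# Randomized Pre-Committed Codes Nearly Match Strategic Information Sharing in Greedy Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— When $n$ agents maximize a monotone submodular function greedily, the outcome depends on which earlier decisions each agent learns. This paper determines the best worst-case guarantee that information sharing can give such agents on every acyclic network with link capacities and relays, up to a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$. The answer is a combinatorial quantity defined by first-fit coloring. No strategy exceeds it, even one that sees the whole problem instance. A strategy that ignores the instance attains it in expectation, up to the stated factor, using shared randomness and messages that may combine several decisions.**

## I. Introduction

Many coordination problems, such as sensor placement and task assignment, ask a team of agents to maximize an objective with diminishing returns. If the agents decide in turn and each responds optimally to all earlier decisions, the team obtains at least half of the optimal value [1]. A communication network can seldom deliver that much information, so the designer has to decide what each link should carry.

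Much of the literature fixes a graph that specifies who observes whom; see the survey [2]. In this setting, [3] gives guarantees in terms of cliques and impossibility results in terms of colorings. The work in [4] proves the guarantee $1/(\alpha^*+1)$, where $\alpha^*$ is the fractional independence number of the graph. The work in [5] lets fully informed agents also pass on elements that they did not select.

Grimsman, Hespanha and Marden [6] made the content of the messages part of the design. They consider cliques of agents, each of which announces one decision to all later cliques. Announcing the decision with the largest marginal contribution is optimal in their deterministic model, whereas naming the announcing agent in advance gains nothing. They also state, without proof, an extension to other graphs of cliques. Their motivating question is broader, because it lets agents pass on any decision they know about. It has two parts.

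– *The value of a network:* Which property of a network determines the best guarantee over all ways of sharing information?

– *The value of strategy:* How much of that guarantee requires the messages to be chosen with knowledge of the objective?

Theorem 1 answers both questions, up to a factor $n^{o(1)}$, for greedy agents on any acyclic network in which coding and shared randomness are allowed. The value of the network is governed by the number of colors it can force first-fit coloring to use on each set of agents. A lottery over codes, fixed before the objective is known, attains this value. To my knowledge, no matching bounds were previously known for general networks with relaying.

## II. Model

### A. Submodularity and the greedy algorithm

Let $S$ be a finite set, and let $f:2^S\to\mathbb R_{\ge0}$ be normalized, monotone and submodular. Write $\Delta(A|B)=f(A\cup B)-f(B)$. Each agent $i\in N=\{1,\dots,n\}$ has a nonempty ordered list of actions $X_i\subseteq 2^S$. For a profile $x$, put $x_A=\bigcup_{i\in A}x_i$ and $f(x)=f(x_N)$. An optimal profile is denoted $x^{\rm opt}$.

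An *information graph* $G$ gives each agent a set of in-neighbors $\mathcal N_i\subseteq\{1,\dots,i-1\}$. Agent $i$ selects

$$x_i^{\rm sol}\in\arg\max_{x_i\in X_i}\Delta(x_i\,|\,x^{\rm sol}_{\mathcal N_i}),\tag{1}$$

taking the first maximizer in its list. Actions are named by $\ell$-bit strings, where $\ell$ is fixed and $2^\ell>2n$. No constant below depends on $\ell$. Logarithms are to base 2.

### B. Networks and codes

A *network* $\mathcal D$ is a finite directed acyclic multigraph. Its nodes are the agents, numbered in a topological order, and any number of relays. Each link carries one $\ell$-bit *packet*, and parallel links model larger capacities.

A *code* specifies each packet as a function of the packets entering the tail of its link and, if the tail is an agent, of that agent's decision. It is an *XOR code* if each of these functions is the bitwise XOR of some of its arguments. Forwarding is a special case.

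A code *realizes* $G$ if, for each edge $(j,i)$ of $G$, the packets entering $i$ determine the string selected by $j$, whatever strings the agents select. By counting, an agent that receives $r$ packets has at most $r$ in-neighbors in any realizable graph.

### C. Strategy rules and efficiency

A *strategy* assigns to each instance $(f,X)$ a probability distribution over realizable graphs. A graph is drawn, and the agents follow (1). The strategy is *pre-committed* if the distribution does not depend on the instance.

General strategies include every adaptive forwarding rule, such as the marginal-contribution rule of [6], because the routing used in any one run is itself a code. They may also use information that no agent has, including the action sets of later agents.

The *efficiency* of a strategy is

$$\inf_{f,X:\ f(x^{\rm opt})>0}\ \frac{\mathbb E f(x^{\rm sol})}{f(x^{\rm opt})}.\tag{2}$$

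Let $\gamma^*(\mathcal D)$ be its supremum over all strategies, and $\gamma^P(\mathcal D)$ its supremum over pre-committed strategies.

### D. The first-fit ratio

Given $G$ and $U\subseteq N$, *first-fit* visits the agents of $U$ in order. It gives each the least positive integer not given to one of its in-neighbors in $U$. Let $\Gamma(U)$ be the largest number of colors that first-fit uses on $U$, over all realizable $G$. Define

$$\rho(\mathcal D)=\min_{\emptyset\ne U\subseteq N}\frac{\Gamma(U)}{|U|}.\tag{3}$$

### E. Examples

*Cliques in sequence.* As in [6], take $m$ cliques of size $\omega$, each sending a single packet that all later cliques hear. Counting packets gives $\Gamma(N)\le m+\omega-1$. If $U$ meets $m'$ cliques and its largest intersection with a clique has size $\omega'$, then $\Gamma(U)\ge\max(m',\omega')$ and $|U|\le m'\omega'$. Hence $1\le\rho\cdot\min(m,\omega)\le2$, which agrees in order with the efficiency found in [6].

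*Broadcast on a graph.* Let each agent send one packet, heard by its out-neighbors in a given graph $G$. Color classes are independent sets, so $\rho\ge1/\alpha(G)$, where $\alpha$ is the independence number. This bound can be off by a factor of order $n$. Let $G$ contain all forward edges except those between two odd agents, so that $\alpha(G)\ge n/2$. The even agents form a clique. If each even agent instead repeats the preceding decision, the odd agents form a clique. Thus $\rho\ge1/2$.

*Cliques in parallel.* Take $K$ stages, each with $K$ cliques of $K$ agents. Each clique sends a single packet that all later stages hear. Given $U$, scan the cliques of a stage in turn, and let a clique announce its member with the next unannounced color whenever it has one. If the stage announces $x$ colors, every skipped clique has at most $x$ members of $U$, so the stage has at most $2Kx$. Hence $\rho\ge1/(2K)$.

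In this last network, a realizable clique meets at most one of the given cliques per stage. It has at most one member in each stage before its last, so it contains less than a fraction $2/K^2$ of the agents. Realizable cliques alone therefore do not account for $\rho$.

## III. The Value of Strategy

*Theorem 1:* There is an absolute constant $C$ such that every network $\mathcal D$ with $n\ge3$ agents satisfies

$$2^{-C\sqrt{\log n\log\log n}}\ \rho(\mathcal D)\ \le\ \gamma^P(\mathcal D)\ \le\ \gamma^*(\mathcal D)\ \le\ \rho(\mathcal D).\tag{4}$$

The same holds if all three quantities are defined using XOR codes only.

Some remarks precede the proof. First, the factor in (4) does not depend on the topology, the capacities or the number of relays. The theorem therefore identifies the polynomial order of the optimal efficiency for every family of networks.

Second, full knowledge of the instance is worth at most a factor $n^{o(1)}$ in the worst case. This contrasts with [6], where deterministic pre-commitment can lose a factor of order $n$.

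Third, the upper bound uses only set cover problems in which all targets have value 1 and each action covers at most one target. Any guarantee that a network can provide for these problems extends, up to the factor in (4), to all monotone submodular objectives.

The lower bound is the main difficulty, because a graph on which first-fit uses many colors may be bipartite. The next proposition turns any such graph into a strategy for general objectives. For a given instance, put

$$w_i=\Delta\big(x_i^{\rm opt}\,|\,x^{\rm opt}_{\{1,\dots,i-1\}}\big),\qquad\text{so that}\qquad\sum_iw_i=f(x^{\rm opt}).$$

Throughout, let

$$\nu=\lceil\log n\rceil,\qquad k=2^{\lceil\sqrt{\nu\log\nu}\rceil},\qquad c=\lceil\nu/\log k\rceil.$$

Then $k^c\ge n$, $k=n^{o(1)}$ and $\nu^c=k^{1+o(1)}$, while $\nu$ and $2^c$ are $k^{o(1)}$.

*Proposition 1:* Let $n$ exceed a suitable absolute constant. For each nonempty $U\subseteq N$ there are a pre-committed strategy and a vector $\mu^U\ge0$, supported on $U$, such that

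$$\sum_i\mu_i^U\ge k^{-29}\,\Gamma(U),\qquad\text{and}\qquad \mathbb Ef(x^{\rm sol})\ge k^{-4}\sum_i\mu^U_iw_i\ \text{ for every instance.}\tag{5}$$

This also holds within the class of XOR codes.

Sections IV and V prove the proposition.

### A. Proof for Theorem 1

*1) Upper Bound:* We adapt the coloring argument of [3]. Fix $U$ and let $f(A)=|A|$. Give each $i\in U$ the list

$$\{t_1\},\dots,\{t_{\Gamma(U)}\},\{o_i\},$$

where the targets $t_a$ are common and the targets $o_i$ are private. The other agents have only the empty action.

On any realizable graph, induction on $i$ shows that agent $i\in U$ selects $t_a$, where $a$ is its first-fit color. Hence $f(x^{\rm sol})\le\Gamma(U)$, while $f(x^{\rm opt})=|U|$. This proves $\gamma^*\le\rho$. The inequality $\gamma^P\le\gamma^*$ is immediate.

*2) Lower Bound:* Sharing nothing gives efficiency at least $1/n$, and $\rho\le1$. We may therefore assume that $n$ is large.

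Let $\pi$ be a probability vector on $N$. For some $s$, its $s$-th largest entry is at least $1/(s(1+\ln n))$, since otherwise the entries sum to less than 1. Let $U$ index the $s$ largest entries. By (5),

$$\sum_i\pi_i\mu_i^U\ \ge\ \theta:=\frac{\rho}{k^{29}(1+\ln n)}.$$

The minimax theorem now gives a distribution over sets $U$ with $\mathbb E\mu_i^U\ge\theta$ for every $i$. Draw $U$ from it and use the strategy of Proposition 1. The combined strategy is pre-committed, and

$$\mathbb Ef(x^{\rm sol})\ge k^{-4}\theta\sum_iw_i\ge k^{-34}\rho\,f(x^{\rm opt}).\qquad\blacksquare$$

## IV. A Near-Optimal Strategy

Fix $U$ and a realizable graph on which first-fit uses $\Gamma=\Gamma(U)$ colors. Restrict the graph to $U$, keep only the edges from lower to higher colors, and renumber $U$ as $1,\dots,|U|$ in order of color. Call the result $G$. It is *ordered*, meaning that its edges point forward. Each vertex has an in-neighbor of every lower color.

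Each agent of $U$ will broadcast one string to its out-neighbors in $G$. This string is an XOR of strings chosen from its own decision and the broadcasts it hears. The agent feeds it to the underlying code in place of its decision. The composition is a code for $\mathcal D$, and it is an XOR code if the underlying code is. It thus suffices to work in $G$. Agents outside $U$ use no information.

The construction has three parts. We first arrange for many agents to hold exactly the same storage cells, called slots. The slots then define a random walk on the agents. Finally, we fill the slots with decisions sampled according to that walk.

### A. Common slots

In an ordered graph, define the *$m$-height* $\mathrm{ht}_m(v)$ recursively. It is the largest $a\ge0$ for which $v$ has *groups* $P_1,\dots,P_a$ of $m$ in-neighbors each, such that:

- all of $P_t$ precedes all of $P_{t+1}$;
- every member of $P_t$ has $m$-height at least $t-1$.

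In $G$, a vertex of color at least $am+1$ has $m$-height at least $a$. To see this, let $P_t$ consist of in-neighbors of colors $(t-1)m+1,\dots,tm$, and use induction.

A *slot* is a variable holding an $\ell$-bit string supplied by one vertex, its *creator*. The next lemma does not depend on what the slots contain. Its proof uses two familiar devices: decoding random XORs one unknown at a time [7], and choosing representatives of sets by random ranks [8].

*Lemma 1:* There is an absolute integer constant $A$ such that the following holds for large $n$. Let $F$ be an ordered graph with at most $n$ vertices. Take integers $m\ge Ak\nu^4$, $A\nu\le M\le n$ and $L\ge0$, and put

$$W=A\nu^3(M+L),\qquad q(v)=\min\{k,\lfloor \mathrm{ht}_{6m}(v)/W\rfloor\}.$$

Then there are a spanning subgraph $F'$, a set of *speakers*, and a set of slots $B(v)$ for each vertex, called its *base*, with these properties.

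(a) If $q(v)=0$, then $B(v)$ is empty. Otherwise it has $M$ slots. The creator $u$ of each of them has $q(u)=q(v)-1$, has $m$-height at least $L$ in $F'$, and has a directed path to $v$ in $F$.

(b) If $(u,v)$ is an edge of $F'$, then $u$ is not a speaker, $q(u)=q(v)$ and $B(u)=B(v)$.

(c) Each speaker broadcasts the XOR of a fixed set of slots. Using XORs, every vertex can compute the contents of its base from the broadcasts of its in-neighbors in $F$. A speaker can compute its broadcast from those broadcasts and its own slots.

*Proof:* Write $\mathrm{ht}$ for the $6m$-height in $F$ and $\mathrm{ht}'$ for the $m$-height in $F'$. For each $v$, fix groups $P_1(v),P_2(v),\dots$ witnessing $\mathrm{ht}(v)$. Put $T=4\nu$.

*1) Construction.* Each vertex $v$ with $q(v)<k$ owns $4M$ slots of *generation* $q(v)+1$. Give every slot and every vertex an independent *magnitude*, a nonnegative integer that is at least $t$ with probability $2^{-t}$.

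A *layer* is a pair $(q,t)$ with $1\le q\le k$ and $0\le t\le T$. In each layer, $v$ keeps a set $H_v^{q,t}$ of at most $4M$ slots of generation $q$. The set is *full* if it has exactly $4M$.

The vertices are processed in order. Vertex $v$ fills its layers with $q\le q(v)$, chooses its base, decides whether to create, fills its remaining layers, and chooses its broadcast. The rules are as follows.

- *Filling.* The set $H_v^{q,0}$ starts empty, unless the creation rule applies. For $t\ge1$, the set $H_v^{q,t}$ starts with the slots of $H_v^{q,t-1}$ of magnitude at least $t$. While the set is not full and some in-neighbor's broadcast in this layer has exactly one slot outside it, that slot is added. The earliest such broadcast is used first.

- *Base.* If $q(v)=0$, the base is empty. Otherwise let $t(v)$ be the least $t$ for which $H_v^{q(v),t}$ is not full, and call that set $H_v^*$. Put
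$$K(v)=\{u\le v:\ q(u)=q(v),\ t(u)=t(v),\ H_u^*\subseteq H_v^*\}.$$
Let $\tau(v)$ be the largest magnitude in $K(v)$, and let $K^*(v)$ be the set of vertices of $K(v)$ attaining it. Then $B(v)$ consists of the first $M$ slots of $H_u^*$ in a fixed order, where $u=\min K^*(v)$. (If all layers are full, take $t(v)=T$. If $H_u^*$ has fewer than $M$ slots, take all of them. Both cases are excluded below.)

- *Creation.* The edges of $F'$ entering $v$ are all the edges of $F$ entering $v$ that satisfy (b). If $q(v)<k$ and $\mathrm{ht}'(v)\ge L$, then $v$ is a creator, and $H_v^{q(v)+1,0}$ consists of its own $4M$ slots.

- *Broadcast.* With probability $1/2$, the vertex is a speaker. It then picks a uniform layer and a uniform $i\in\{1,\dots,\nu+4\}$. It broadcasts the XOR of a subset of its set in that layer, including each slot independently with probability $2^{-i}$.

Properties (b) and (c) hold by construction, since $B(v)\subseteq H_v^*$. So does (a), except for the size of the base.

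*2) Typical events.* For large $A$ and $n$, the following hold together with probability $1-o(1)$.

(E1) All magnitudes are less than $T$.

(E2) Every full set $H_v^{q,t}$ has at least $M$ slots of magnitude at least $t+1$.

(E3) Every set $K^*(v)$ has at most $T$ members.

(E4) Every group $P_t(v)$ has at least $2m$ non-speakers.

(E5) Consider a layer in which $H_v$ is not full, and an in-neighbor $u$ with $H_u\subseteq H_v$. Then $|H_v|-|H_u|$ is at least the number of groups of $v$ after $u$ that have at least $m/(T+2)$ members $u'$ with $H_{u'}\not\subseteq H_v$. The same holds with $\emptyset$ in place of $H_u$ and all groups counted.

Event (E1) follows from a union bound, and (E4) from Hoeffding's inequality.

The sets in layer $(q,t)$ depend on the magnitudes of generation-$q$ slots only through their truncations at $t$. Given these sets, each of their slots therefore has magnitude at least $t+1$ independently with probability $1/2$. A given set violates (E2) with probability at most $e^{-M/2}$, which suffices for a union bound.

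The layers of generation $q$ do not depend on the magnitudes of vertices with $q(v)=q$. Given $K(v)$ and a number $\tau<T$, the probability that more than $T$ members reach magnitude $\tau$ and none exceeds it is thus at most $2^{-T}$. Together with (E1), this gives (E3).

For (E5), fix $v$, $u$ and the layer, and condition on the magnitudes. Start an auxiliary set $Y$ at $H_u$, and scan the later in-neighbors $u'$ of $v$ in order. Call $u'$ a *trial* if $H_{u'}\not\subseteq Y$. The trial *succeeds* if $u'$ broadcasts in this layer with exactly one slot outside $Y$. In that case, add the slot to $Y$.

Both $Y$ and $H_{u'}$ are determined before the broadcast coins of $u'$ are tossed. Let $s=|H_{u'}\setminus Y|$. For the value of $i$ with $2s\le2^i<4s$, exactly one of these $s$ slots is included with probability at least $1/8$. Each trial therefore succeeds with conditional probability at least $1/(16k(T+1)(\nu+4))$.

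It follows that a given group has at least $m/(T+2)$ trials and no success with probability $e^{-\Omega(A\nu)}$. By a union bound, with high probability this happens for no choice of $v$, $u$, layer and group. If $H_v$ is not full and contains $H_u$, the filling rule ensures that $Y\subseteq H_v$ throughout. Every $u'$ with $H_{u'}\not\subseteq H_v$ is then a trial, which proves (E5). The argument starting from $\emptyset$ is identical.

Fix an outcome satisfying (E1)–(E5).

*3) A potential.* Number the possible triples $(t(v),\tau(v),|K^*(v)|)$ lexicographically from 0. Let $r(v)<(T+1)^3$ be the number of the triple of $v$, with $r(v)=0$ when $q(v)=0$.

Fix $0\le q<k$. The *relevant* layers are $(q+1,0)$ and, if $q\ge1$, the layers $(q,0),\dots,(q,T)$. Let $\sigma(v)$ be the total size of the sets of $v$ in these layers. Call $v$ *done* if $H_v^{q+1,0}$ is full.

A vertex with $q(v)=q$ that is not done is not a creator. It has $\mathrm{ht}'(v)<L$, and so

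$$\psi(v):=\sigma(v)+Lr(v)+\mathrm{ht}'(v)\ <\ W_0:=4M(T+2)+L(T+1)^3.\tag{6}$$

Note that $W\ge W_0+4M$ when $A$ is large. We prove two statements together by induction on $v$.

(i) If $q(v)=q$ and $v$ is not done, then $\psi(v)\ge\mathrm{ht}(v)-qW$.

(ii) If $\mathrm{ht}(v)\ge(q+1)W$, then $v$ is done.

For (ii), consider the $4M$ groups $P_{qW+t}(v)$ with $W_0<t\le W_0+4M$. Their members have height at least $qW+W_0$, so they are done by induction and (6). If $v$ were not done, (E5) would give $|H_v^{q+1,0}|\ge4M$, a contradiction.

For (i), put $a=\mathrm{ht}(v)-qW$, and refer to $P_{qW+t}(v)$ as group $t$, for $1\le t\le a$. Call a member $u$ of these groups *absorbed* if $H_u\subseteq H_v$ in every relevant layer in which $H_v$ is not full.

An absorbed member $u$ of group $t$ is not done. By induction, $q(u)=q$ and $\psi(u)\ge t-1$. If $q\ge1$, then $t(u)\le t(v)$, and equality implies $K(u)\subseteq K(v)$. Consequently, for every $q$,

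$$r(u)\le r(v),\quad\text{and equality implies }B(u)=B(v).\tag{7}$$

Call a group *foreign* if at least $m$ of its members are not absorbed. Let $n_t$ count the foreign groups after group $t$. Each foreign group meets the condition of (E5) in some relevant layer. Summing over the relevant layers gives

$$\sigma(v)\ge n_0,\qquad\text{and}\qquad \sigma(v)\ge\sigma(u)+n_t\ \text{ for absorbed $u$ in group $t$}.\tag{8}$$

Put $\xi=\sigma(v)+Lr(v)$ and $b=a-\xi$. We must show that $\mathrm{ht}'(v)\ge b$, so assume $b>0$.

Let $t_0$ be the last group containing an absorbed $u$ with $r(u)<r(v)$, or 0 if there is none. If $t_0>0$, then (8) and $\mathrm{ht}'(u)<L$ give

$$\xi\ge\sigma(u)+n_{t_0}+Lr(u)+L\ge\psi(u)+1+n_{t_0}\ge t_0+n_{t_0}.$$

If $t_0=0$, the inequality $\xi\ge t_0+n_{t_0}$ follows directly from (8). Thus at least $b$ non-foreign groups come after $t_0$.

Take the last $b$ of them. If the $s$-th is group $t$, then $a-t=n_t+b-s$. By (E4), this group contains at least $m$ absorbed non-speakers $u$. Each has $r(u)=r(v)$, so $(u,v)$ is an edge of $F'$ by (7). By (8),

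$$\mathrm{ht}'(u)=\psi(u)-\sigma(u)-Lr(v)\ge t-1+n_t-\xi=s-1.$$

These vertices witness $\mathrm{ht}'(v)\ge b$, which proves (i).

Finally, (ii) shows that $H_v^{q(v),0}$ is full whenever $q(v)\ge1$. By (E1), the set $H_v^{q(v),T}$ is empty, and by (E2), $|H_v^*|\ge M$. This completes (a). $\blacksquare$

### B. A random walk

Define $L_0=0$ and

$$m_j=6^jAk\nu^4,\qquad M_j=k^{22}(k+1)^j,\qquad L_j=kA\nu^3(M_j+L_{j-1})\quad(j\ge1).$$

Let $d\ge0$ be the largest integer with $m_dL_d<\Gamma$. Then $M_j<n$ for $1\le j\le d$, and so $d\le c$. Induction gives $L_j\le j(A\nu^3)^jk^{22}(k+1)^{j+1}$. Therefore, for large $n$,

$$\Gamma\le m_{d+1}L_{d+1}\le k^{d+28+o(1)}\le k^{d+29}.\tag{9}$$

Put $G_d=G$. For $j=d,\dots,1$, apply Lemma 1 to $G_j$ with parameters $m_{j-1},M_j,L_{j-1}$. Call the resulting subgraph $G_{j-1}$, and write $q_j(v)$ and $B_j(v)$ for the data at *depth* $j$. Write $u(s)$ for the creator of a slot $s$.

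A speaker at depth $j$ has no outgoing edges in $G_{j-1}$. Each vertex therefore needs only the broadcast of the largest depth at which it speaks. One packet per vertex lets every vertex recover all of its bases.

Define a random walk as follows. At $v$, find the least $j$ for which $B_j(v)$ is nonempty, and move to the creator of a uniformly chosen slot of $B_j(v)$. Call this a step of depth $j$. If all bases are empty, move to an absorbing state 0.

The walk always moves to a smaller vertex. A step of depth $j$ lowers $q_j$ by one. It preserves $q_i$ and $B_i$ for $i>j$, because it retraces a path in $G_j\subseteq G_{i-1}$.

Let $g(v,z)$ be the probability that the walk from $v$ visits $z\in U$, with $g(v,v)=1$. Let $y_v^j(z)$ be the probability that it does so before any step of depth greater than $j$. For a nonempty base $B$ of depth $j$, put

$$y_B=\frac1{M_j}\sum_{s\in B}y^j_{u(s)},$$

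and let $y_\emptyset=0$. Steps of depth less than $j$ preserve $B_j$, so

$$y_v^j=y_v^{j-1}+y_{B_j(v)},\qquad y_v^0=\mathbf 1_{\{v\}},\qquad y_v^d=g(v,\cdot).\tag{10}$$

A creator at depth $j\ge2$ has $q_{j-1}=k$, by Lemma 1(a) and the definition of $L_{j-1}$. Induction on $j$, and then on $q_j(v)$, gives

$$q_j(v)k^{j-1}\le\|y_{B_j(v)}\|_1\le q_j(v)(k+1)^{j-1},\qquad \|y_v^j\|_1\le(k+1)^j.\tag{11}$$

Moreover,

$$y_{B_j(v)}(z)>0\ \Longrightarrow\ q_j(z)<q_j(v)\ \text{ and }\ q_i(z)=q_i(v)\text{ for all }i>j.\tag{12}$$

In particular, at most one base of $v$ contributes to $g(v,z)$.

Let $v^*$ have color $\Gamma$, and define $\mu^U=g(v^*,\cdot)$. The $m_d$-height of $v^*$ is at least $L_d$, so $q_d(v^*)=k$ if $d\ge1$. Hence $\|\mu^U\|_1\ge k^d$, which also holds when $d=0$. With (9), this proves the first inequality of (5).

### C. Filling the slots

The strategy's *coins* are independent labels $h_z$, uniform on $(0,1]$, and independent unit-rate Poisson processes $\Pi_{s,z}$. A slot $s$ of depth $j$ receives

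$$\Pi_{s,z}\!\left(\frac{k^{13}\,y^j_{u(s)}(z)}{M_j\,h_z}\right)$$

*requests* for the vertex $z$. The slot *carries* $z$ if both of the following hold:

- $z$ is the only vertex requested in $s$;
- $z=u(s)$, or $z$ is carried by a slot of $B_1(u(s)),\dots,B_j(u(s))$.

The creator then stores the decision of $z$ in $s$. Every other slot holds the zero string.

Let $\mathcal N_v$ be the set of vertices carried by the slots in the bases of $v$. These sets form a realizable information graph whose distribution does not depend on the instance. This is the strategy of Proposition 1. Note that $\mathcal N_v\subseteq\{1,\dots,v-1\}$, and that $\mathcal N_v$ is determined by the Poisson processes and the labels of vertices below $v$.

*Lemma 2:* Fix a possible trajectory $Q$ of the walk, a vertex $z$, and $\eta\in(0,1]$. Given $h_z=\eta$, with probability at least $1-k^{-4}$ we have $z\in\mathcal N_v$ for every $v\in Q\setminus\{z\}$ with $g(v,z)\ge\eta k^{-5}$.

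*Proof:* For uniform $h$ and $a\ge0$, we have $\mathbb E\min(1,a/h)\le n^{-2}+2a\ln n$. By (11), a given slot thus receives a request for some vertex other than $z$ with probability at most $n^{-1}+2k^{-9}\ln n\le k^{-8}$.

Let $B$ be a base of depth $j$ whose slots have generation $q$. Put $t=(j-1)k+q$ and $y=y_B(z)$. We show by induction on $t$ that

$$y\cdot\Pr[\text{no slot of }B\text{ carries }z]\le t\,(\eta k^{-13}+yk^{-8}).\tag{13}$$

Assume $y>0$. The number of requests for $z$ in $B$ is Poisson with mean $k^{13}y/\eta$. The event that there are none contributes at most $\eta k^{-13}$ to the left side.

Otherwise, choose one of these requests uniformly. It belongs to $s$ with probability $y^j_{u(s)}(z)/(M_jy)$. The slot fails to carry $z$ only if another vertex is requested in it, or if its creator lacks $z$ at depths up to $j$. Both events are independent of the requests for $z$ in $B$, since the second involves only slots with smaller $t$.

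The first event contributes at most $yk^{-8}$. The second is impossible if $u(s)=z$. For any other slot with $y^j_{u(s)}(z)>0$, (10) and (12) show that $y^j_{u(s)}(z)=y_{B'}(z)$ for a single base $B'$ of $u(s)$, which has smaller $t$. By induction, the second event contributes at most

$$\frac1{M_j}\sum_{s\in B}(t-1)\big(\eta k^{-13}+y^j_{u(s)}(z)k^{-8}\big)=(t-1)(\eta k^{-13}+yk^{-8}).$$

This proves (13). A base with $y\ge\eta k^{-5}$ therefore misses $z$ with probability at most $2ck^{-7}$.

Along $Q$, the vector $(q_d,\dots,q_1)$ decreases lexicographically. Two vertices of $Q$ that agree in $q_d,\dots,q_j$ thus have the same $B_j$. By (12), at most $kd\le kc$ distinct bases along $Q$ have $y_B(z)>0$. For each $v$ in the statement, $g(v,z)=y_B(z)$ for one base $B$ of $v$. A union bound gives a failure probability of at most $2c^2k^{-6}\le k^{-4}$. $\blacksquare$

## V. Efficiency of the Strategy

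It remains to prove the second inequality of (5). Fix an instance, and write $x=x^{\rm sol}$ and $o=x^{\rm opt}$. The decisions are random, and later decisions depend on which earlier ones were sampled.

### A. Two preliminary bounds

We first replace $f$ by a function of sets of agents whose marginals are the fixed numbers $w_i$. Write $w(Y)=\sum_{i\in Y}w_i$ and $\varphi(Y|R)=\varphi(Y\cup R)-\varphi(R)$.

*Lemma 3:* There is a random normalized monotone submodular function $\varphi$ on $2^U$ with these properties.

(a) $\varphi(U)\le2f(x)$.

(b) $\varphi(z|R)\le w_z$ for all $R$, with equality when $R\subseteq\mathcal N_z$.

(c) On subsets of $\{1,\dots,z\}$, the function is determined by the Poisson processes and the labels below $z$.

*Proof:* Put $e_i=\max\{0,w_i-\Delta(x_i|x_{\mathcal N_i})\}$. In the original numbering of the agents, let $w_i'=\Delta(o_i|x_N\cup o_{\{1,\dots,i-1\}})$. Submodularity and (1) give $w_i'\le w_i$ and $w_i'\le\Delta(x_i|x_{\mathcal N_i})$. Hence

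$$\sum_ie_i\le\sum_i(w_i-w_i')=f(o)-f(o_N\cup x_N)+f(x)\le f(x).$$

Let $f_1(Y)=f(x_Y)+\sum_{i\in Y}e_i$, and define

$$\varphi(R)=\min_{Y\subseteq R}\,\big[f_1(Y)+w(R\setminus Y)\big].$$

This convolution of a normalized monotone submodular function with a nonnegative modular function is again normalized, monotone and submodular [9]. Properties (a) and (c), and the inequality in (b), are immediate. If $R\subseteq\mathcal N_z$, then $f_1(Y\cup\{z\})\ge f_1(Y)+w_z$ for all $Y\subseteq R$, which gives equality in (b). $\blacksquare$

For an interval $I$ of vertices and a vector $p\in[0,1]^I$, let

$$\langle p\rangle=\{z\in I:h_z\le p(z)\}.$$

Call a random set $R$ *admissible for $I$* if it lies below $I$ and is determined by the Poisson processes and the labels below $I$. The next bound is a form of the correlation gap [10]. It is proved by sequential exposure, as in [11], which allows $\varphi$ to depend on earlier labels.

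*Lemma 4:* Let $R$ be admissible for $I$. Let $r\in[0,1]^I$ be a random vector, independent of the coins, with $\mathbb Er\le p$. Then

$$\mathbb E\varphi(\langle r\rangle|R)\le2\,\mathbb E\varphi(\langle p\rangle|R).$$

*Proof:* Put $\delta_z=\varphi(z\,|\,R\cup\{v\in\langle p\rangle:v<z\})$. By submodularity,

$$\varphi(\langle r\rangle|R)\le\varphi(\langle p\rangle|R)+\sum_{z\in\langle r\rangle}\delta_z.$$

By Lemma 3(c), $\delta_z$ is independent of $(h_z,r)$. The sum therefore has expectation at most

$$\sum_zp(z)\mathbb E\delta_z=\mathbb E\sum_{z\in\langle p\rangle}\delta_z=\mathbb E\varphi(\langle p\rangle|R).\qquad\blacksquare$$

### B. An inequality along the walk

Let $Q$ be the trajectory of the walk from $v^*$, drawn independently of the coins. It is used only in the analysis.

Let $I$ be a dyadic subinterval of $\{1,\dots,2^\nu\}$. Its *endpoints* are the first state $a_I$ of the walk that is at most $\max I$, and the first state $b_I$ that is less than $\min I$. They coincide if the walk skips $I$. By the Markov property, given its endpoints, $Q\cap I$ is independent of the rest of the trajectory. For $z\in I\cap U$, put

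$$p_I(z)=\Pr[z\in Q\mid a_I,b_I]=g(a_I,z)\,\frac{\zeta(z)}{\zeta(a_I)},\tag{14}$$

where $\zeta(v)$ is the probability that $b_I$ is the first state below $I$ on the walk from $v$.

Finally, put $\beta=1/(128\nu^2)$, so that $\beta^c\ge k^{-3}$ for large $n$, and define

$$\mathrm{Lost}(R,V)=\{z\in R:\ z\notin\mathcal N_v\text{ for some }v\in V\}.$$

Applying Lemma 4 at every dyadic scale would lose a factor $2^\nu\ge n$. The next lemma applies it only when a conditional probability has grown by a factor $k$, which happens at most $c$ times.

*Lemma 5:* Condition on the endpoints of a dyadic interval $I$, and write $a=a_I$ and $p=p_I$. Let $R$ be admissible for $I$, let $Z\subseteq I\cap U$ be fixed, and let $0\le j\le c$. Suppose that $I$ is a singleton, or that every $z\in Z$ satisfies

$$p(z)>k^{-j}\quad\text{and}\quad g(a,z)\ge2^{j-c}/n.\tag{15}$$

Then

$$\mathbb E\varphi(\langle p\mathbf 1_Z\rangle|R)\ \ge\ \beta^j\sum_{z\in Z}p(z)w_z-\mathbb E\,w(\mathrm{Lost}(R,Q\cap Z)).\tag{16}$$

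*Proof:* The claim is trivial if $Z$ is empty. If $I=Z=\{z\}$, then $p(z)$ is 0 or 1. The first case is trivial, and in the second Lemma 3(b) gives

$$\varphi(R\cup\{z\})\ge\varphi(R\cap\mathcal N_z)+w_z\ge\varphi(R)-w(R\setminus\mathcal N_z)+w_z.$$

These cases cover $j=0$. We proceed by induction on $j$, with $|I|\ge2$.

*1) Restricting to one class.* On $Z$, the ratio $p(z)/g(a,z)$ lies in $(k^{-c},2^cn]$. By (14), $Z$ splits into at most $4\nu$ classes, on each of which $\zeta$ varies by a factor of at most 2. Shrinking $Z$ cannot increase the left side of (16) or enlarge the lost set. So we may replace $Z$ by the class that maximizes

$$\Omega=\sum_{z\in Z}p(z)w_z,$$

provided we prove (16) with $4\nu\beta^j$ in place of $\beta^j$.

For $z\in Z$ and $\lambda>0$, we have

$$\Pr[z\in Q,\text{ and }g(v,z)<g(a,z)/2\text{ for some }v\in Q\cap I\text{ with }v\ge z]\le p(z)/2,\tag{17}$$

$$\Pr[z\in Q,\text{ and }g(v,z)<\lambda\text{ for some }v\in Q\cap Z\text{ with }v>z]\le2\lambda.\tag{18}$$

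Both follow by stopping at the first such $v$. For (17), the unconditioned walk from $a$ meets such a $v$, visits $z$ and exits at $b_I$ with probability at most $g(a,z)\zeta(z)/2$. Dividing by $\zeta(a)$ gives the bound. For (18), the conditioned walk goes from $v\in Z$ to $z$ with probability $g(v,z)\zeta(z)/\zeta(v)\le2\lambda$.

*2) Choosing a scale.* For $z\in Z$, let $J(z)$ be the largest dyadic interval $J\subsetneq I$ containing $z$ that is a singleton or has $p_J(z)>k^{1-j}$. Put

$$Z_J=\{z\in Z:\ J(z)=J,\ g(a_J,z)\ge2^{j-1-c}/n\}.$$

The pair $(J,Z_J)$ satisfies the hypothesis for $j-1$. The set $Z_J$ is determined by the endpoints of $J$ and of the dyadic intervals containing it. By (15) and (17),

$$\sum_J\mathbb E\sum_{z\in Z_J}p_J(z)w_z=\sum_{z\in Z}w_z\Pr[z\in Q,\ z\in Z_{J(z)}]\ge\Omega/2.$$

The intervals $J$ have at most $\nu$ possible lengths, and each is the lower or the upper half of its parent. Some choice of length and side thus contributes at least $\Omega/(4\nu)$. Let $J_1,\dots,J_t$ be these intervals in increasing order. Their parents $I_1,\dots,I_t$ partition $I$.

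Let $\mathcal G$ record the endpoints of all the $I_i$. Given $\mathcal G$, the sets $Q\cap I_i$ are independent. Define

$$r_i=\mathbb E\big[p_{J_i}\mathbf 1_{Z_{J_i}}\mid\mathcal G\big],\qquad r=\sum_ir_i.$$

Then

$$r_i\le p_{I_i},\qquad\mathbb Er\le p\mathbf 1_Z,\qquad\mathbb E[w\cdot r]\ge\Omega/(4\nu).\tag{19}$$

If $r_i(z)>0$, the maximality of $J(z)$ shows that $I_i=I$ or $p_{I_i}(z)\le k^{1-j}$. In both cases, (15) gives

$$r_i(z)\le k\,p(z).\tag{20}$$

*3) Adding the intervals.* Put $R_1=R$ and

$$Y_i=\mathrm{Lost}(R_i,Q\cap Z\cap I_i),\qquad R_{i+1}=(R_i\setminus Y_i)\cup\langle r_i\rangle.$$

Once $\mathcal G$ and the trajectory below $I_i$ are fixed, $R_i$ is admissible for $I_i$ and for $J_i$. Condition also on the endpoints of $J_i$, and apply the induction hypothesis to $(J_i,Z_{J_i})$. The lost set that appears there is contained in $Y_i$. Average over the endpoints of $J_i$, apply Lemma 4, and take full expectations. The result is

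$$2\,\mathbb E\varphi(\langle r_i\rangle|R_i)\ge\beta^{j-1}\mathbb E[w\cdot r_i]-\mathbb E\,w(Y_i).$$

By Lemma 3(b),

$$\varphi(R_{i+1})\ge\varphi(R_i)+\varphi(\langle r_i\rangle|R_i)-w(Y_i).$$

Sum over $i$ and use $R_{t+1}\subseteq R\cup\langle r\rangle$. A second application of Lemma 4, together with (19), gives

$$\mathbb E\varphi(\langle p\mathbf 1_Z\rangle|R)\ \ge\ \tfrac12\,\mathbb E\varphi(\langle r\rangle|R)\ \ge\ \frac{\beta^{j-1}\Omega}{16\nu}-\frac34\sum_i\mathbb E\,w(Y_i).\tag{21}$$

*4) Bounding the losses.* The sets $Y_i$ are disjoint, and their members that come from $R$ lie in $\mathrm{Lost}(R,Q\cap Z)$. Any other lost vertex $z$ lies in some $Z\cap I_i$ and has $h_z\le r_i(z)$. It is also missing from $\mathcal N_v$ for some $v\in Q\cap Z$ above $I_i$.

Let $\mathcal E_z$ be the event that some $v\in Q\cap Z$ above $I_i$ has $g(v,z)<k^{-4}p(z)$. Outside this event, (20) shows that every such $v$ has $g(v,z)\ge k^{-5}h_z$ whenever $h_z\le r_i(z)$. By Lemma 2, given $Q$, the vertex $z$ is lost with probability at most

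$$r_i(z)\big(k^{-4}+\mathbf 1_{\mathcal E_z}\big)\le p_{I_i}(z)\big(k^{-4}+\mathbf 1_{\mathcal E_z}\big).$$

Given $\mathcal G$, the event $\mathcal E_z$ is independent of $Q\cap I_i$. The expectation of the right side is therefore $k^{-4}p(z)+\Pr[z\in Q,\mathcal E_z]$, which is at most $3k^{-4}p(z)$ by (18). Hence

$$\sum_i\mathbb E\,w(Y_i)\le\mathbb E\,w(\mathrm{Lost}(R,Q\cap Z))+3k^{-4}\Omega.$$

Substitute this into (21). Since $\beta^{j-1}/(16\nu)=8\nu\beta^j$ and $3k^{-4}\le k^{-3}\le\beta^j$, the coefficient of $\Omega$ is at least $4\nu\beta^j$, as required. $\blacksquare$

### C. Proof for Proposition 1

The first inequality of (5) was proved in Section IV-B. For the second, apply Lemma 5 with

$$I=\{1,\dots,2^\nu\},\qquad R=\emptyset,\qquad j=c,\qquad Z=\{z:\mu^U_z>1/n\}.$$

Here $a=v^*$ and $p=\mu^U$, so (15) holds because $k^c\ge n$. The lemma gives

$$\sum_{z\in Z}\mu^U_zw_z\le k^3\,\mathbb E\varphi(U).$$

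The other vertices contribute at most $\max_{z\in U}w_z$. This is at most $\varphi(U)$, since $\varphi(\{z\})=w_z$ by Lemma 3(b). By Lemma 3(a),

$$\sum_z\mu_z^Uw_z\le2(k^3+1)\,\mathbb Ef(x^{\rm sol})\le k^4\,\mathbb Ef(x^{\rm sol}).\qquad\blacksquare$$

## VI. Conclusion

For greedy agents on an acyclic network with coding and shared randomness, the first-fit ratio gives the optimal expected efficiency up to a factor $n^{o(1)}$. Within that factor, unit-value set cover is the hardest objective, and knowing the instance does not help in deciding what to share.

The result is asymptotic, and it does not provide an efficient way to compute the first-fit ratio or the lottery. It also leaves three questions open: whether the factor can be made polylogarithmic, whether the same characterization holds when packets may only be forwarded, and what replaces it when agents may depart from greedy selection.
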